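# THE PRICE OF CHAINED GAUSSIAN PRIORS IN PAC-BAYES META-ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meta-adaptation fits a meta-learned prior to the sample of a new task, and then fits a posterior to the same sample. A natural objective, suggested by the algorithm of Friedman and Meir, charges each distribution its KL-divergence from the preceding one. We determine the factor by which the sum of these divergences must be multiplied to give a valid generalization bound. Consider chains of $T\ge2$ mean-field Gaussians, and $[0,1]$-valued losses in which each example depends on the weights through $r$ linear measurements. The optimal factor is of order
$$\frac{\Lambda}{T(\Lambda^{1/T}-1)-\log\Lambda},\qquad \Lambda=2+2\log r,$$
and is asymptotic to this expression as $r\to\infty$, uniformly in $T$. It always exceeds one. For a single adapted prior it is asymptotic to $\sqrt{(\log r)/2}$. For binary linear classifiers it is of order $T$, however large the dimension. A second bound, with $r$ replaced by the number of weights, allows an arbitrary final posterior. For Gaussians with full covariance, no dimension-free factor exists even for linear classifiers.

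## 1 INTRODUCTION

A PAC-Bayes bound is informative when its prior is close to a posterior that fits the data. Meta-learning looks for such a prior in earlier tasks (Amit & Meir, 2018). Friedman & Meir (2023) proposed to adapt it further on the sample of the new task, before running the base learner on that sample. Their theorems pay for this step with a divergence between distributions over priors.

Their algorithm suggests a simpler payment. It maintains a stochastic network $P$, and penalizes both the divergence of the posterior $Q$ from $P$ and the divergence of $P$ from the meta-learned network $P_0$. When these networks are read as distributions over weights, the penalty is
$$D_{KL}(Q\|P)+D_{KL}(P\|P_0).\tag{1}$$
An adaptive variant moves the reference distribution after every step, which produces a longer chain. Since $P$ depends on the sample and the KL-divergence has no triangle inequality, it is not clear that (1) controls generalization.

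Existing bounds with data-dependent priors restrict the way the prior is chosen. The prior may be trained on separate examples (Ambroladze et al., 2006), or each link of a chain may be evaluated on examples its prior has not seen (Haddouche & Guedj, 2022; Wu et al., 2024). It may also be private or stable (Dziugaite & Roy, 2018; Rivasplata et al., 2020; Maurer, 2024; Lampert et al., 2026). For a freely chosen Gaussian prior, the closest result we know is the relaxed triangle inequality of Zhang et al. (2021), made sharp by Xiao et al. (2026). It gives a complexity term that contains the *product* of the two divergences in (1).

In this work we show that, for mean-field Gaussians and bounded losses, a multiple of their *sum* suffices, and we find the best multiple for chains of every length. We determine it up to absolute constants in general, and with the exact leading constant as the number $r$ of linear measurements per example grows. It does not otherwise depend on the number of weights. Our lower bounds use linear classifiers, and show that the unmultiplied penalty is not a valid complexity term.

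## 2 BACKGROUND

### 2.1 PAC-BAYES BOUNDS

Let $S=(z_1,\dots,z_m)\sim\mathcal D^m$ be the sample of the new task, and let $\ell(h,z)$ be a measurable loss. For a distribution $Q$ over hypotheses, write
$$\mathcal L(Q)=\mathbb E_{h\sim Q}\mathbb E_{z\sim\mathcal D}\,\ell(h,z),\qquad \hat{\mathcal L}(Q)=\mathbb E_{h\sim Q}\,\frac1m\sum_{i=1}^m\ell(h,z_i).$$
We use two standard results, where $\mathrm{kl}$ denotes the binary KL-divergence.

**Theorem 2.1.** Let $P$ be a prior that does not depend on $S$, and let $\delta\in(0,1)$.

(a) (Catoni, 2004; see Alquier, 2024) Suppose that $\ell$ takes values in an interval of length $B$, and fix $\lambda>0$. With probability at least $1-\delta$, for all $Q$,
$$\mathcal L(Q)\le\hat{\mathcal L}(Q)+\frac{D_{KL}(Q\|P)+\log(1/\delta)}{\lambda}+\frac{\lambda B^2}{8m}.$$

(b) (Maurer, 2004) Suppose that $\ell\in[0,1]$ and $m\ge8$. With probability at least $1-\delta$, for all $Q$,
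$$\mathrm{kl}(\hat{\mathcal L}(Q)\|\mathcal L(Q))\le\frac{D_{KL}(Q\|P)+\log(2\sqrt m/\delta)}{m}.$$

### 2.2 META-ADAPTATION WITH CHAINED PRIORS

From now on hypotheses are weight vectors in $\mathbb R^d$, and $\ell\in[0,1]$. Let $\mathcal G_d$ be the set of *mean-field* Gaussians, meaning those with a nonsingular diagonal covariance. Meta-training supplies some $P_0\in\mathcal G_d$ that does not depend on $S$. A *chain* of length $T$ is a sequence of distributions $P_1,\dots,P_T$, which may depend on $S$ in any way. Its last member is the posterior, and its *cost* is
$$K=\sum_{t=1}^TD_{KL}(P_t\|P_{t-1}).$$
The chain is mean-field if all its members lie in $\mathcal G_d$.

With $T=2$, the quantity $\hat{\mathcal L}(P_T)+K/\lambda$ is our reading of the objective in Algorithm 1 of Friedman & Meir (2023), averaged over a random evaluation split. Longer chains add up the penalties paid by its adaptive variant. Their theorems concern a different quantity, in which the prior is drawn from a hyper-posterior, and our examples do not contradict those theorems.

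The best possible reduction of a Gaussian chain of length two to the prior $P_0$ is the following.

**Theorem 2.2.** (Xiao et al., 2026) Let $w(t)\ge1$ solve $w-\log w=1+t$. Over Gaussians with $D_{KL}(P_1\|P_0)=K_1$ and $D_{KL}(P_2\|P_1)=K_2$, the largest value of $D_{KL}(P_2\|P_0)$ is
$$K_1+K_2+\tfrac12\big(w(2K_1)-1\big)\big(w(2K_2)-1\big).$$

This value is at least $2K_1K_2$, so the resulting generalization bound is vacuous at $K_1=K_2=\sqrt m$. It is attained in one dimension, and hence cannot be improved by restricting to mean-field Gaussians.

## 3 THE PRICE OF ADAPTING THE PRIOR

We first state the optimal multiplier for $K$. We then give the upper bounds and the examples that match them. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

### 3.1 THE OPTIMAL MULTIPLIER

**Definition 3.1.** A loss has *rank at most $r$* if $\ell(h,z)=g(A_zh,z)$ for a measurable function $g$ and matrices $A_z\in\mathbb R^{r\times d}$.

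Binary linear classifiers have rank one, $r$-way linear classifiers have rank at most $r$, and every loss has rank at most $d$. No smoothness of $g$ is required, and no bound on $A_z$.

**Definition 3.2.** A number $\Gamma\ge0$ is *admissible* for $(T,r)$ if there is a finite $C_0$ with the following property. For all $d,m,\mathcal D$ and $P_0\in\mathcal G_d$, all losses of rank at most $r$, all $\lambda>0$ and all $\delta\in(0,1/2]$, with probability at least $1-\delta$, every mean-field chain of length $T$ satisfies
$$\mathcal L(P_T)\le\hat{\mathcal L}(P_T)+\frac{\Gamma K+C_0\log(1/\delta)}{\lambda}+\frac{\lambda}{8m}.\tag{2}$$
The *price* $\Gamma_T(r)$ is the infimum of the admissible numbers.

Theorem 2.1(a) says that $\Gamma_1(r)\le1$. For longer chains, define
$$\Psi_T(x)=T(x^{1/T}-1)-\log x,\qquad\Lambda_r=2+2\log r,\qquad\Gamma^*_T(r)=\frac{\Lambda_r}{\Psi_T(\Lambda_r)}.$$

**Theorem 3.1.** For all $T\ge2$ and $r\ge1$,
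$$\max\{2T/\pi,\ c\,\Gamma_T^*(r)\}\le\Gamma_T(r)\le C\,\Gamma^*_T(r).$$
Moreover, $\Gamma_T(r)/\Gamma_T^*(r)\to1$ as $r\to\infty$, uniformly in $T\ge2$.

The theorem follows from Theorems 3.2 and 3.4 below; see Appendix A.4. Table 1 lists its main cases.

Table 1: The price of a mean-field chain.

| Regime | $\Gamma_T(r)$ |
|---|---|
| $r$ fixed | $\Theta(T)$ |
| $T=2$, $r\to\infty$ | $\sim\sqrt{(\log r)/2}$ |
| $T$ fixed, $r\to\infty$ | $\sim(2\log r)^{1-1/T}/T$ |
| $r\to\infty$, $T/\log\log r\to\infty$ | $\sim4T\log r/(\log\log r)^2$ |

The formula has a simple interpretation. A chain can first inflate the variance of a weight, and then move its mean cheaply. For $T=2$, a large displacement $\mu$ costs about $\min_v(v+\mu^2/v)/2=|\mu|$. This is the relation between adaptive ridge penalties and the lasso (Grandvalet, 1998). For general $T$ the cost is about $\Psi_T(\mu^2)/2$. Once $\mu^2$ exceeds $\Lambda_r$, the weight stands out among $r$ standard Gaussians, and so it encodes $\log r\approx\Lambda_r/2$ nats. The ratio of these two quantities is $\Gamma_T^*(r)$.

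### 3.2 A DIMENSION-FREE BOUND

**Theorem 3.2.** Let $T\ge2$, let $\ell\in[0,1]$ have rank at most $r$, and fix $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every mean-field chain of length $T$ satisfies
$$\mathcal L(P_T)\le\hat{\mathcal L}(P_T)+\frac{(1+C\Lambda_r^{-1/6})\,\Gamma^*_T(r)\,K+2\log(1/\delta)}{\lambda}+\frac{\lambda}{8m}.$$

For binary linear classifiers and $T=2$, this bound is informative for costs up to a constant multiple of $m$. The bound obtained from Theorem 2.2 can already be vacuous at cost $2\sqrt m$.

The proof is in Appendix A.2. We add rare heavy-tailed noise to both $P_0$ and $P_T$, which brings their divergence down to about $\Gamma_T^*(r)K$. We then undo the noise inside the loss, using a signed kernel. This gives a surrogate loss whose mean under the noisy posterior is exactly the mean of $\ell$ under $P_T$. The main step is to show that the surrogate stays bounded when the noise rate is somewhat below $1/r$, however many weights there are.

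Heavy-tailed priors with translated posteriors were used by Dalalyan & Tsybakov (2008) to obtain logarithmic complexity terms. Inverting a noise channel is familiar from deconvolution (Stefanski & Carroll, 1990) and from learning with noisy labels (Natarajan et al., 2013). Here the channel acts on the hypothesis, and it must handle posteriors with arbitrarily small variances.

**Remark.** Theorem 3.2 also holds for feedforward networks with $r$ units and no weight sharing, for any input dimension and any measurable activations. The short additional argument is at the end of Appendix A.2.

### 3.3 GENERAL POSTERIORS AND THE LOW ERROR SETTING

Friedman & Meir (2023) analyze Gibbs base learners, whose posteriors are usually not Gaussian. The next bound covers these learners at every temperature, with $d$ in place of $r$.

**Theorem 3.3.** For every $P_0\in\mathcal G_d$ there is a prior $\bar P$, depending only on $P_0$, with the following property. Let $T\ge2$ and $\Gamma=(1+C\Lambda_d^{-1/2})\Gamma_T^*(d)$. Every chain with $P_1,\dots,P_{T-1}\in\mathcal G_d$ and an arbitrary $P_T$ satisfies
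$$D_{KL}(P_T\|\bar P)\le\Gamma K+1.\tag{3}$$
Consequently, for $\ell\in[0,1]$ and $m\ge8$, with probability at least $1-\delta$, all such chains satisfy
$$\mathrm{kl}(\hat{\mathcal L}(P_T)\|\mathcal L(P_T))\le\frac{\Gamma K+1+\log(2\sqrt m/\delta)}{m}.\tag{4}$$
Conversely, fix $\eta\in(0,1)$ and $C_0>0$. For all sufficiently large $d$ and all $T\ge2$, the numerator of (4) cannot be replaced by $(1-\eta)\Gamma_T^*(d)K+C_0\log(m/\delta)$, even for mean-field chains.

The proof is in Appendices A.3 and A.4. The prior $\bar P$ is a spike-and-slab distribution with a heavy-tailed slab, as in Johnstone & Silverman (2004), whose spike is $P_0$.

The converse implies that no prior depending only on $P_0$ satisfies (3) with a dimension-free multiplier. This is why the proof of Theorem 3.2 changes the posterior and the loss as well as the prior.

### 3.4 WORST-CASE EXAMPLES

In the following examples $P_0=\mathcal N(0,I)$, and every hypothesis has expected error $1/2$. Any certificate below $1/2$ is therefore false, including one found by minimizing the objective.

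**Theorem 3.4.** There is a sequence $\eta_r\to0$ with the following property. Let $T\ge2$, $r\ge1$, and
$$0\le\Gamma<\max\{2T/\pi,\ (1-\eta_r)\Gamma^*_T(r)\}.$$
For all $C_0>0$ and $\delta\in(0,1)$, there are $m$, $\lambda$, and a linear classification task of rank at most $r$, possibly with several acceptable labels per example, such that with probability at least $1-\delta$ some mean-field chain of length $T$ satisfies
$$\hat{\mathcal L}(P_T)+\frac{\Gamma K+C_0}{\lambda}+\frac{\lambda}{8m}<\frac12=\mathcal L(P_T).$$

Since $4/\pi>1$, the unmultiplied penalty (1) fails already at rank one. The mean-field assumption on the intermediate priors cannot be dropped either.

**Proposition 3.5.** For each $d$ there is a binary linear classification task with $m=d$ for which the following hold with probability tending to one as $d\to\infty$.

(a) For every $T\ge2$, some chain of full-covariance Gaussians has $\mathcal L(P_T)-\hat{\mathcal L}(P_T)\ge0.09$ and $K\le(1+o(1))\Psi_T(d)/2$. Thus (2), with $C_0$ fixed, requires $\Gamma\ge c\,d^{1-1/T}/T$ for such chains when $d$ is large.

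(b) Some chain of length two, with $P_2\in\mathcal G_d$ and $P_1$ a mixture of two members of $\mathcal G_d$, has $\mathcal L(P_2)-\hat{\mathcal L}(P_2)\ge0.09$ and $K\le1+\log d$.

Both results are proved in Appendix A.4.

## 4 DISCUSSION AND FUTURE WORK

A mean-field Gaussian prior can be fitted to the adaptation sample with no data splitting, privacy or stability assumption. It suffices to multiply the chained divergence by the factor identified here. For one adapted prior this factor is $O(\sqrt{1+\log d})$ for every bounded loss. It is constant for binary linear classifiers with mean-field posteriors. Repeatedly moving the reference distribution increases the factor at least linearly in the number of steps.

Our results are worst-case statements. We have not optimized the absolute constants, and we make no claim about numerical certificates for particular networks. Two questions remain open. One is the exact value of $\Gamma_2(1)$, which we show is finite and at least $4/\pi$. The other is whether Theorem 3.2 extends to arbitrary final posteriors, as Theorem 3.3 does.

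## A APPENDIX

An invertible coordinatewise affine map preserves divergences, the class $\mathcal G_d$ and the rank of the loss. We may therefore assume that $P_0=p^{\otimes d}$, where $p=\mathcal N(0,1)$. The cost of a mean-field chain is the sum of the costs of its $d$ coordinate chains.

### A.1 CHAINS IN ONE DIMENSION

Let $\psi(u)=e^u-1-u$, so that $\Psi_T(e^u)=T\psi(u/T)$.

**Lemma A.1.** Let $T\ge2$.

(a) $T\Psi_T(e^u)\ge c\min\{u^2,|u|\}$ for all $u$, and $T\Psi_T(e^u)\ge u^2/2$ for $u\ge0$.

(b) $x/\Psi_T(x)\ge\max\{1,T\sqrt x/4\}$ for $x>1$.

(c) $\Psi_T$ is increasing on $[1,\infty)$, and $\Psi_T(x)/x$ is nonincreasing on $[e^4,\infty)$.

*Proof.* Taylor's formula gives
$$T\Psi_T(e^u)=u^2\int_0^1(1-s)e^{su/T}\,ds.$$
This is at least $u^2/2$ for $u\ge0$, and at least $\psi(u)$ for $u\le0$, which proves (a). For $u>0$ it decreases with $T$. Hence $T\Psi_T(x)$ is at most both $\Psi_1(x)\le x$ and $2\Psi_2(x)\le4\sqrt x$, which proves (b). For $u>0$ its logarithmic derivative in $u$ lies in $(0,\,2/u+1/T]$. This is at most one when $u\ge4$, which proves (c). □

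For $q=\mathcal N(\mu,v)$, set
$$M=\mu^2+v,\qquad\omega=\log(1+\mu^2)+\min\{\log^2v,\ |\log v|\}.$$
Since $|\log v|\le1+\omega$ and $2+M\le(1+\mu^2)(2+v)$, we have
$$2\log(2+M)+\tfrac12|\log v|\le C(1+\omega).\tag{5}$$

**Lemma A.2.** Suppose that a Gaussian chain of length $T\ge2$ and cost $k$ leads from $p$ to $q$. Let $\Lambda\ge2$ and $\Gamma^*=\Lambda/\Psi_T(\Lambda)$. Then
$$\omega\le C\Lambda^{-1/2}\Gamma^*k,\qquad\min\{D_{KL}(q\|p),\Lambda/2\}\le\Gamma^*k+C\omega.$$

*Proof.* Let $q'$ and $p'$ be Gaussians with second moments $M_1$ and $M_0$ about a common point. We claim that
$$2D_{KL}(q'\|p')\ge\psi\big(\log(M_1/M_0)\big).\tag{6}$$
Translate the point to zero and write $p'=\mathcal N(\mu_0,v_0)$. For $t<1/(2M_0)$, the function $f(x)=-\frac12\log(1-2tx)$ is convex on $[0,M_0]$, so
$$\log\mathbb E_{p'}e^{th^2}=f(v_0)+\mu_0^2f'(v_0)\le f(M_0).$$
The Donsker–Varadhan inequality gives $D_{KL}(q'\|p')\ge tM_1-f(M_0)$. Taking $t=(1/M_0-1/M_1)/2$ proves (6).

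By the closed form of the Gaussian divergence, (6) also holds with variances in place of second moments. Sum along the chain and use the convexity of $\psi$. For every $a\in\mathbb R$ we obtain
$$2k\ge\Psi_T(v),\qquad2k\ge\Psi_T\!\left(\frac{v+(\mu-a)^2}{1+a^2}\right).\tag{7}$$

The first inequality and Lemma A.1(a) give $\min\{\log^2v,|\log v|\}\le CTk$. If $|\mu|<1-v$, then $\mu^2\le(1-v)^2\le\min\{\log^2v,|\log v|\}$. Otherwise, choose $a=\pm1$ with $a\mu\le0$. The last argument in (7) is then
$$1+\frac{v-1}2+|\mu|+\frac{\mu^2}2\ge1+\frac{|\mu|}2,$$
so $4Tk\ge\log^2(1+|\mu|/2)\ge c\log(1+\mu^2)$. In both cases $\omega\le CTk$, and Lemma A.1(b) gives the first assertion.

For the second assertion, note that
$$2D_{KL}(q\|p)=\mu^2+\psi(\log v)=M-1-\log v.$$
If $M<e^4$, this is at most $C\omega$. If $M\ge e^4$, it is at most $M+\omega$. In that case Lemma A.1(c), followed by (7) with $a=0$, gives $\min\{M,\Lambda\}\le\Gamma^*\Psi_T(M)\le2\Gamma^*k$. □

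**Lemma A.3.** As $\mu\to\infty$, there are Gaussian chains of length $T$ from $p$ to $\mathcal N(\mu,v)$ with $v=o(\mu^2)$ and cost at most $(1+o(1))\Psi_T(\mu^2)/2$. Both estimates are uniform in $T$.

*Proof.* Put $y=\log\mu^2$, $x=y/T$, $a=(\log y)/4$ and $j=\lceil a/x\rceil$. For $y>1$ we have $1\le j\le T$. In each of the first $T-j$ steps, multiply the variance by $e^x$. It reaches $v=\mu^2e^{-jx}\le\mu^2e^{-a}$. Then move the mean to $\mu$ in $j$ equal steps. Twice the cost is
$$(T-j)\psi(x)+e^{jx}/j,$$
while $\Psi_T(\mu^2)=T\psi(x)$.

If $x\ge a$, then $j=1$ and the display equals $T\psi(x)+1+x$. The ratio $(1+x)/\psi(x)$ tends to zero uniformly over $x\ge a$.

If $x<a$, then $jx\le2a$, so $e^{jx}/j\le x\sqrt y/a$. Since $T\psi(x)\ge xy/2$, the relative excess is at most $2/(a\sqrt y)$. □

### A.2 PROOF OF THE DIMENSION-FREE BOUND

Write $\gamma_s=\mathcal N(0,s)$, and let $\delta_u$ be the point mass at $u$. For a signed measure, $\|\cdot\|$ denotes the total variation norm, normalized to equal one on probability measures. For a function it denotes the $L^1$ norm. Derivatives are taken in the sense of distributions.

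**Lemma A.4.** For $j=1,\dots,d$, let $\xi_j=\gamma_{\sigma_j^2}*(\alpha_j+R_j'')$. Here $\sigma_j>0$, $\alpha_j$ is a probability measure, $R_j''$ is a finite signed measure, and $\|R_j\|\le\theta\sigma_j^2$. Let $A$ have rank at most $r$, and suppose that $e\theta r<1$. Then the image of $\bigotimes_j\xi_j$ under $A$ has norm at most $(1-e\theta r)^{-1}$.

*Proof.* Each $\xi_j$ has total mass one, which settles the case $A=0$. Otherwise, apply a linear bijection from the range of $A$ to $\mathbb R^{r'}$, with $r'\le r$, after which the columns $a_j$ satisfy $\sum_j\sigma_j^2a_ja_j^\top=I$. This does not change the norm, and gives $\sum_j\sigma_j^2|a_j|^2\le r$.

Let $\bar\alpha_j$ and $\bar R_j$ be the images of $\alpha_j$ and $R_j(u)\,du$ under $u\mapsto ua_j$. The measure in question is the convolution of the standard Gaussian density $\varphi$ on $\mathbb R^{r'}$ with all the factors $\bar\alpha_j+\partial_{a_j}^2\bar R_j$. Expanding the convolution bounds its norm by
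$$\sum_{J\subseteq[d]}\ \Big\|\Big(\prod_{j\in J}\partial_{a_j}^2\Big)\varphi\Big\|\ \prod_{j\in J}\|R_j\|.$$

For $|J|=i\ge1$, write $\varphi$ as a convolution of $i$ copies of $\mathcal N(0,I/i)$, and let each operator $\partial^2_{a_j}$ act on its own copy. That copy then has norm $i|a_j|^2\,\mathbb E|Z^2-1|$, where $Z\sim\mathcal N(0,1)$ and $\mathbb E|Z^2-1|=4/\sqrt{2\pi e}<1$. The sum is therefore at most
$$1+\sum_{i\ge1}(\theta i)^i\sum_{|J|=i}\prod_{j\in J}\sigma_j^2|a_j|^2\le1+\sum_{i\ge1}\frac{(\theta ir)^i}{i!}\le\sum_{i\ge0}(e\theta r)^i.\qquad\square$$

*Proof of Theorem 3.2.* Write $\Lambda=\Lambda_r$ and $\Gamma^*=\Gamma_T^*(r)$, and set
$$\rho=\exp(\Lambda^{2/3})>4.8,\qquad\varepsilon=\frac1{\rho^3r}<0.01,\qquad s_n=\rho^{-n-1}\quad(n=0,1,\dots).$$
Let $\nu$ have density $\frac32(1+|u|)^{-4}$. It has mean zero and variance one. For real $a$, define
$$\Pi_a=e^{-a}\sum_{i\ge0}\frac{a^i}{i!}\,\nu^{*i}.$$
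For $a\ge0$ this is a compound Poisson law with mean zero and variance $a$. It satisfies $\Pi_a*\Pi_{-a}=\delta_0$ and $\|\Pi_{-a}\|\le e^{2a}$.

**Step 1: adding and removing noise.** Given $q=\mathcal N(\mu,v)$, let $n$ be the least index with $s_n\le v/2$. For $q=p$ this index is zero. Define $\tilde q$ as the law of a pair $(N,U)$ with
$$\Pr(N=n+i)=(1-\varepsilon)\varepsilon^i\quad(i\ge0),\qquad U\mid N\sim\mathcal N(\mu,v-s_n)*\Pi_{\varepsilon s_N}.$$
Define signed measures of total mass one, which do not depend on $q$, by
$$\kappa_i=\frac{\gamma_{s_i}-\varepsilon\gamma_{s_{i+1}}}{1-\varepsilon}*\Pi_{-\varepsilon s_i}.$$
Their norms are uniformly bounded. In the following expectation the Poisson factors cancel and the series telescopes:
$$\mathbb E_{\tilde q}[\delta_U*\kappa_N]=\mathcal N(\mu,v-s_n)*\sum_{i\ge0}\varepsilon^i\big(\gamma_{s_{n+i}}-\varepsilon\gamma_{s_{n+i+1}}\big)=q.\tag{8}$$

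For $Q=\bigotimes_jq_j\in\mathcal G_d$, put $\tilde Q=\bigotimes_j\tilde q_j$. On the space of pairs $(\mathbf n,\mathbf u)\in\mathbb N_0^d\times\mathbb R^d$, define the surrogate loss
$$\tilde\ell((\mathbf n,\mathbf u),z)=\int\ell(\mathbf u+\mathbf w,z)\,\Big(\bigotimes_j\kappa_{n_j}\Big)(d\mathbf w).$$
By (8) and Fubini's theorem, for every $z$ and every $Q\in\mathcal G_d$,
$$\mathbb E_{\tilde Q}\,\tilde\ell(\cdot,z)=\mathbb E_Q\,\ell(\cdot,z).\tag{9}$$

**Step 2: the surrogate is bounded.** Fix $i$, and put $\alpha=\gamma_{s_i-s_{i+1}}$ and $a=\varepsilon s_i$. Differentiating $\Pi_{-t}$ in $t$ gives $\Pi_{-a}-\delta_0=-(\nu-\delta_0)*\int_0^a\Pi_{-t}\,dt$. Hence
$$\kappa_i=\gamma_{s_{i+1}}*\Big[\alpha-(\nu-\delta_0)*\alpha*\int_0^a\Pi_{-t}\,dt+\frac{\varepsilon}{1-\varepsilon}(\alpha-\delta_0)*\Pi_{-a}\Big].$$
If $X$ is centered with variance $w$, then its law minus $\delta_0$ is the second derivative of $u\mapsto\mathbb E(X-u)_+-(-u)_+$. This function is nonnegative and has integral $w/2$. Applying this to $\nu$ and $\alpha$ shows that the bracket equals $\alpha+R''$, where
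$$\|R\|\le\frac{ae^{2a}}2+\frac{\varepsilon}{1-\varepsilon}\,\frac{s_i}2\,e^{2a}\le2\varepsilon s_i=2\varepsilon\rho\,s_{i+1}.$$
Lemma A.4 now applies with $A=A_z$ and $\theta=2\varepsilon\rho$. Since $|\ell-1/2|\le1/2$ and the kernels have mass one,
$$|\tilde\ell-1/2|\le B/2,\qquad B=(1-2e/\rho^2)^{-1}.\tag{10}$$
Note that $B^2\le2$ and $B^2\le1+C\Lambda^{-1/6}$.

**Step 3: the divergence after adding noise.** Let $I=D_{KL}(\tilde q\|\tilde p)$. The divergence between the two laws of $N$ is $n\log(1/\varepsilon)$. The one-jump term of $\Pi_{\varepsilon s_N}$ shows that, under $\tilde p$, the conditional density of $U$ is at least $c\,\varepsilon s_N(1+u^2)^{-2}$.

Under $\tilde q$, the conditional second moment of $U$ is at most $M+1$. Its conditional differential entropy is at least that of $\mathcal N(0,v/2)$, because convolution does not decrease entropy. The chain rule and Jensen's inequality therefore give
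$$I\le(n+1)\log\frac1\varepsilon+\mathbb E_{\tilde q}\log\frac1{s_N}+2\log(2+M)+\frac12|\log v|+C.$$
We have $\mathbb E_{\tilde q}N\le n+1$ and $\log(1/\varepsilon)\le\Lambda/2+3\Lambda^{2/3}$. Together with (5), this yields
$$I\le(n+1)\big(\Lambda/2+C\Lambda^{2/3}\big)+C\omega.\tag{11}$$

Suppose first that $n\ge1$. By minimality of $n$, we have $v<2\rho^{-n}$. Thus $|\log v|\ge n\Lambda^{2/3}/2$ and $\omega\ge cn\Lambda^{2/3}$. Then (11) gives $I\le C\Lambda^{1/3}\omega$.

Suppose next that $n=0$, so that $v\ge2s_0$. Then $\tilde q$ and $\tilde p$ are obtained by applying one Markov kernel to $\mathcal N(\mu,v-s_0)$ and $\mathcal N(0,1-s_0)$. By data processing,
$$2I\le\frac{\mu^2}{1-s_0}+\Psi_1\!\Big(\frac{v-s_0}{1-s_0}\Big).$$
The last term and $\Psi_1(v)$ both vanish at $v=1$. The ratio of their derivatives in $v$ is $v/((1-s_0)(v-s_0))$. This ratio is at most $(1-s_0)^{-2}$ for $v\ge1$. It is at most $3$ for $2s_0\le v\le1$, where also $\Psi_1(v)\le\omega$. Hence
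$$I\le(1-s_0)^{-2}D_{KL}(q\|p)+2\omega.$$

Combining this with (11), we obtain for every $n$
$$I\le(1+C\Lambda^{-1/3})\min\{D_{KL}(q\|p),\Lambda/2\}+C\Lambda^{1/3}\omega.$$
Apply Lemma A.2 to each coordinate and sum. Every mean-field chain satisfies
$$D_{KL}(\tilde P_T\|\tilde P_0)\le(1+C\Lambda^{-1/6})\,\Gamma^*K.\tag{12}$$

**Step 4: conclusion.** Neither $\tilde\ell$ nor $\tilde P_0$ depends on the sample or on the chain. Apply Theorem 2.1(a) to them with parameter $\lambda/B^2$. By (9) and (10), with probability at least $1-\delta$, all $P_T\in\mathcal G_d$ satisfy
$$\mathcal L(P_T)\le\hat{\mathcal L}(P_T)+\frac{B^2\big(D_{KL}(\tilde P_T\|\tilde P_0)+\log(1/\delta)\big)}{\lambda}+\frac{\lambda}{8m}.$$
The theorem follows from (12) and the two bounds on $B^2$. □

*Proof of the remark on networks.* The rank assumption was used only for (10). Order the $r$ units topologically. The loss is a function of $z$ and their pre-activations. Given $z$ and the earlier pre-activations, each pre-activation is an affine function of that unit's own weights.

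Integrate $\ell-1/2$ over the weights of one unit at a time, starting with the last. Each integration leaves a function of $z$ and the earlier pre-activations. By Lemma A.4 with rank one, it multiplies the supremum norm by at most $(1-e\theta)^{-1}$. Since $(1-e\theta)^{-r}\le(1-e\theta r)^{-1}=B$, inequality (10) holds. □

### A.3 PROOF OF THE BOUND FOR GENERAL POSTERIORS

We prove (3). Inequality (4) then follows from Theorem 2.1(b).

Write $\Lambda=\Lambda_d$ and $\Gamma^*=\Gamma_T^*(d)$. Let $\bar P$ have independent coordinates with law $(d\,p+\nu)/(d+1)$, where $\nu$ is as in Appendix A.2, and let $f$ be the density of this law.

We may assume that $K<\infty$. Then $Q=P_T$ has a density, finite second moments and finite differential entropy $H(Q)$. Let $q_j$ be the Gaussian with the mean and variance of the $j$th coordinate of $Q$, and put
$$\Delta=\sum_jH(q_j)-H(Q)=D_{KL}\Big(Q\,\Big\|\,\bigotimes_jq_j\Big)\ge0.$$
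The log-density of $P_{T-1}$ is a sum of quadratics in single coordinates. Therefore $K=\Delta+\sum_jk_j$, where $k_j$ is the cost of the $j$th coordinate chain with its last member replaced by $q_j$. Similarly,
$$D_{KL}(Q\|\bar P)=\Delta+\sum_jI_j,\qquad I_j=-H(q_j)-\mathbb E_Q\log f(h_j).$$

Keeping only the Gaussian part of $f$ gives $I_j\le D_{KL}(q_j\|p)+1/d$. Keeping only the part $\nu/(d+1)$, and using Jensen's inequality and (5), gives $I_j\le\log(d+1)+C(1+\omega_j)$. Since $\log(d+1)\le\Lambda/2$, Lemma A.2 yields
$$I_j\le\frac1d+\Big(1+\frac C\Lambda\Big)\min\{D_{KL}(q_j\|p),\Lambda/2\}+C\omega_j\le\frac1d+(1+C\Lambda^{-1/2})\Gamma^*k_j.$$
Summing over $j$ proves (3), because $\Gamma^*\ge1$ by Lemma A.1(b). □

### A.4 PROOFS OF THE LOWER BOUNDS

We use two tasks. In both, the input is a standard basis vector of $\mathbb R^n$ with a uniformly random index $b$, and the label $y$ is independent of $b$. Write $G=\mathcal L(P_T)-\hat{\mathcal L}(P_T)$, and let $\Phi$ be the standard normal distribution function.

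In the *binary task*, $d=n$ and $y$ is uniform on $\{-1,1\}$. The loss is $\mathbf 1\{\operatorname{sign}(h_b)\ne y\}$, with $\operatorname{sign}(0)=1$. Putting $X_b=\frac1m\sum_{i:b_i=b}y_i$, we have
$$G=\frac12\sum_bX_b\,\mathbb E_{P_T}\operatorname{sign}(h_b).$$

In the *$r$-way task*, $d=nr$, and $y$ is uniform on $\{-1,1\}^r$ and marks the acceptable classes. The prediction is $j(h,b)=\arg\max_jh_{b,j}$, with ties broken by index. The loss is $\mathbf 1\{y_{j(h,b)}=-1\}$. Putting $X_{b,j}=\frac1m\sum_{i:b_i=b}y_{i,j}$, we have
$$G=\frac12\sum_b\mathbb E_{P_T}X_{b,j(h,b)}.$$

The two losses have rank at most $1$ and $r$, respectively, and every hypothesis has expected error $1/2$. For fixed $n$ and $r$, as $m\to\infty$, the array $\sqrt{nm}\,X$ converges in law to an array $Z$ of independent standard Gaussians.

*Proof of Theorem 3.4.* Suppose that we have chains for which, for each fixed $n$ and as $m\to\infty$,
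$$\big(2\sqrt{nm}\,G,\ K\big)\ \Rightarrow\ \sum_{b=1}^n(Y_b,k_b).$$
Suppose also that the pairs $(Y_b,k_b)$ are i.i.d., with a law that does not depend on $n$ and with positive means $(\bar Y,\bar k)$. For $\lambda=2\bar Y\sqrt{nm}$,
$$\lambda G-\Gamma K-\frac{\lambda^2}{8m}\ \Rightarrow\ \sum_{b=1}^n\Big(\bar YY_b-\Gamma k_b-\frac{\bar Y^2}2\Big).$$
If $\Gamma<\bar Y^2/(2\bar k)$, the summands have positive mean. Taking first $n$ and then $m$ large, the left side exceeds $C_0$ with probability at least $1-\delta$. This is the required inequality, so it remains to make $\bar Y^2/(2\bar k)$ large.

In the binary task, fix $\tau>0$. Move the mean of weight $b$ to $\tau\sqrt{nm}\,X_b$ in $T$ equal steps, keeping its variance at one. Then
$$Y_b=(2\Phi(\tau Z_b)-1)Z_b,\qquad k_b=\frac{\tau^2Z_b^2}{2T}.$$
Gaussian integration by parts gives $\bar Y=\tau\sqrt{2/(\pi(1+\tau^2))}$. Hence $\bar Y^2/(2\bar k)=2T/(\pi(1+\tau^2))$, which tends to $2T/\pi$ as $\tau\to0$.

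In the $r$-way task, fix $\zeta\in(0,1)$ and let $\mu^2=(1+\zeta)\Lambda_r$. For each $b$, apply the chain of Lemma A.3 to a weight $(b,j)$ with the largest $X_{b,j}$, and leave the other weights unchanged. All the $o(1)$ terms below are for $r\to\infty$, and are uniform in $T$.

With probability $1-o(1)$, the moved weight exceeds $\sqrt{\Lambda_r}$ and the other $r-1$ weights do not. The chosen class is thus predicted with some probability $w=1-o(1)$. By symmetry, each other class has probability $w'=(1-w)/(r-1)$. Therefore
$$Y_b=(w-w')\max_jZ_{b,j}+w'\sum_jZ_{b,j},\qquad\bar Y=(1-o(1))\sqrt{\Lambda_r},$$
where we used $\mathbb E\max_jZ_{b,j}\sim\sqrt{2\log r}$. The cost per input index is deterministic, and Lemmas A.3 and A.1(c) give
$$2\bar k\le(1+\zeta+o(1))\,\Psi_T(\Lambda_r).\tag{13}$$
Hence $\bar Y^2/(2\bar k)\ge(1-o(1))\Gamma_T^*(r)/(1+\zeta)$. Since $\zeta$ is arbitrary, the sequence $\eta_r$ exists. □

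*Proof of Theorem 3.1.* Theorem 3.2 gives $\Gamma_T(r)\le(1+C\Lambda_r^{-1/6})\Gamma^*_T(r)$. Theorem 3.4 gives $\Gamma_T(r)\ge\max\{2T/\pi,(1-\eta_r)\Gamma_T^*(r)\}$. This proves the upper bound and the limit, and proves the lower bound for all $r$ above some absolute $r_0$. For $r\le r_0$, Lemma A.1(a) gives $\Gamma_T^*(r)\le2T\Lambda_r/\log^2\Lambda_r\le CT$, so the bound $2T/\pi$ suffices. □

*Proof of the converse in Theorem 3.3.* Use the $r$-way task and the chain above, with $n=1$, $r=d$ and $m=\lfloor(1-\zeta)\log_2d\rfloor$. With probability at least $1-\exp(-d^\zeta)$, some class is acceptable on all $m$ examples. On this event $\hat{\mathcal L}(P_T)\le1-w=o(1)$, so
$$m\,\mathrm{kl}(\hat{\mathcal L}(P_T)\|\mathcal L(P_T))\ge(1-\zeta-o(1))\log d.$$
By (13), the proposed numerator at $\delta=1/2$ is at most $((1-\eta)(1+\zeta)+o(1))\log d$. For small enough $\zeta$ and large $d$, the proposed bound therefore fails with probability greater than $1/2$. □

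*Proof of Proposition 3.5.* Use the binary task with $n=m=d$, and let $\sigma_b=\operatorname{sign}(X_b)$. The sum $\sum_b|X_b|$ is at least the fraction of input indices that occur exactly once. This fraction tends to $1/e$ in probability.

For (a), apply Lemma A.3 with $\mu=\sqrt d$ along the unit vector $\sigma/\sqrt d$, leaving the orthogonal directions unchanged. The cost is as stated. Under $P_T$, weight $b$ has mean $\sigma_b$ and variance $1+(v-1)/d\le2$. Hence
$$G\ge\big(\Phi(1/\sqrt2)-\tfrac12\big)\sum_b|X_b|,$$
and the right side converges in probability to a number greater than $0.095$. With $\lambda=0.36m$ and $\delta=1/2$, inequality (2) then forces $\Gamma K+C_0\log2\ge0.016\,d$. The bound on $\Gamma$ follows from $\Psi_T(d)\le Td^{1/T}$.

For (b), take $P_2=\mathcal N(\sigma,I)$, for which the same estimate of $G$ holds. Let $P_1=(1-1/d)P_0+P_2/d$. Then $D_{KL}(P_2\|P_1)\le\log d$. By convexity, $D_{KL}(P_1\|P_0)\le D_{KL}(P_2\|P_0)/d=1/2$. □
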